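\documentclass[11pt]{article}
\title{Intrinsic Dimension and Nearest-Neighbor Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\def\qed{\hfill$\diamondsuit$}
\def\KL{{\rm KL}}
\def\tr{{\rm tr}}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\begin{document}
\maketitle

\begin{abstract}
The Vecchia, or nearest-neighbor, approximation is a standard way to apply Gaussian processes to large data sets. It orders the $n$ inputs and conditions each function value on only $m$ earlier ones. Its cost is known to depend on the intrinsic dimension of the inputs rather than the ambient dimension. Whether the same holds for its accuracy has remained open. We answer this question for Mat\'ern kernels, and the answer changes at smoothness $\nu=1$. Suppose that the inputs have intrinsic dimension $D$ and are otherwise arbitrary. For $\nu<1$, the max-min ordering with nearest neighbors has Kullback--Leibler error $O(nm^{-\beta}\log^3 m)$, where $\beta=2(1-\nu)/D<1$. The constant does not involve the ambient dimension, the minimum spacing, or the evenness of the inputs. When $\beta\le 1/2$, which covers every $D\ge4$, no ordering and no choice of conditioning sets has a better worst-case exponent. For $\nu\ge1$, no guarantee exists: the error of the best Vecchia approximation is unbounded even with $D=1$ and $m=n-2$. We also show that the upper bound fails if the max-min ordering is replaced by a random one.
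\end{abstract}

\section{Introduction}
\label{sec:introduction}

Gaussian processes are among the basic tools of machine learning for regression, classification, and optimization. Exact inference with $n$ inputs takes time of order $n^3$, so large problems call for approximations. A widely used one is due to Vecchia~\cite{vecchia1988}. It also appears as the nearest-neighbor Gaussian process~\cite{datta2016,wu2022} and as sparse inverse Cholesky factorization~\cite{sko2021}. In machine learning, the inputs often have very many coordinates, and one hopes that only their intrinsic dimension matters. This has been proved for the running time of the approximation~\cite[Remark 3.3]{sko2021}. The accompanying accuracy theorem, however, requires the inputs to fill a domain of the ambient space evenly, and its constants depend on the dimension of that space. This article determines when the accuracy is governed by the intrinsic dimension, and at what rate.

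There are three main contributions. The first is an error bound for the method used in practice, namely the max-min ordering with nearest neighbors. It holds for Mat\'ern kernels of smoothness $\nu<1$, including the Laplace kernel, and it assumes nothing about the inputs beyond their diameter and intrinsic dimension. The second is a lower bound for all Vecchia approximations. It matches the upper bound up to logarithmic factors once the intrinsic dimension is at least $4(1-\nu)$. The third is the identification of what the guarantee depends on. It fails for every $\nu\ge1$ whatever method is used, and it fails for the Laplace kernel if the inputs are ordered at random.

We now state the problem. Let $f$ be a centered Gaussian process on $\mathbb{R}^p$, let $X\subset\mathbb{R}^p$ consist of $n$ distinct inputs, and let $P$ be the law of $f_X=(f(x))_{x\in X}$. A {\it Vecchia approximation of size $m$} consists of an ordering $x_1,\dots,x_n$ of $X$ and conditioning sets $T_t\subset X_{t-1}=\{x_1,\dots,x_{t-1}\}$ with $|T_t|\le m$. It replaces $P$ by the law $\widehat P$ whose density is the product of the conditional densities of $f(x_t)$ given $f_{T_t}$. Write $V(x|T)={\rm Var}\{f(x)\,|\,f_T\}$. By the chain rule, the Kullback--Leibler (KL) error is
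\begin{equation}
\label{eq:KL}
\KL(P\|\widehat P)={1\over2}\sum_{t=1}^n\log{V(x_t|T_t)\over V(x_t|X_{t-1})}.
\end{equation}
Every term is nonnegative. The question is how large $m$ must be to make the error per input small, uniformly in $n$ and $p$.

The rest of the article has the following plan. Section~\ref{sec:related} reviews earlier guarantees. Section~\ref{sec:main} gives the upper and lower bounds for $\nu<1$. Section~\ref{sec:extension} treats smoother kernels, random orderings, and noisy observations. Section~\ref{sec:discussion} contains a discussion. All proofs are in the Appendix.

\section{Related Work}
\label{sec:related}

The approximation was introduced in 1988~\cite{vecchia1988}. It is motivated by the screening effect, which says that nearby observations make distant ones nearly irrelevant for prediction. In 2002 and 2011, Stein~\cite{stein2002,stein2011} proved asymptotic versions of this effect in a fixed dimension. In 2018, Guinness~\cite{guinness2018} found by experiments that the ordering has a large influence on accuracy, and advocated the max-min ordering. This ordering is the farthest-first traversal that Gonzalez~\cite{gonzalez1985} introduced for clustering.

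The closest results were obtained in 2021 by Sch\"afer, Katzfuss, and Owhadi~\cite{sko2021}, building on~\cite{sso2021}. Their Theorem 3.4 gives total KL error $\epsilon$ with $O(\log^p(n/\epsilon))$ nonzero entries per input. It applies to Green's functions of elliptic operators of integer order with zero boundary values on a Lipschitz domain in $\mathbb{R}^p$. Its constant depends on $p$, on the domain, and on the ratio between the largest hole and the smallest spacing of the inputs. In 2024, Kang, Sch\"afer, Guinness, and Katzfuss~\cite{kang2024} derived consequences for estimation and prediction under assumptions of the same kind. They noted the lack of a rigorous analysis without boundary conditioning. Other work studies greedy conditioning sets~\cite{huan2023}, the relation to low-rank approximation~\cite{kaminetz2026}, and the regression risk of nearest-neighbor prediction~\cite{allison2026}. To our knowledge, no earlier bound on~\eqref{eq:KL} for the Mat\'ern kernel depends on the inputs only through their diameter and intrinsic dimension.

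The proofs in~\cite{sko2021,sso2021} rest on Sobolev spaces over the ambient domain. We work instead with Schoenberg's representation of a radial kernel as a mixture of Gaussian kernels~\cite{schoenberg1938}, which is the same in every dimension. We use four other known ideas. Multiplying an optimal solution by a cutoff is the usual way to prove localization in numerical homogenization~\cite{malqvist2014}. The passage from such an estimate to power decay is the hole-filling argument of Widman~\cite{widman1971}. Random projection of doubling sets to a constant dimension was used by Indyk and Naor~\cite{indyk2007}. The lower bound uses a theorem on ultrametric matrices from~\cite{martinez1994}.

\section{Main Result}
\label{sec:main}

We first prove a screening bound for a single prediction, with a small exponent. We then combine it with a trace inequality to obtain the correct exponent for the sum in~\eqref{eq:KL}. Throughout this section, $0<\nu<1$.

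\subsection{Mat\'ern Models}

Let $G_b(x,y)=\exp(-b|x-y|^2/2)$. Up to a constant factor, which does not affect~\eqref{eq:KL}, the Mat\'ern kernel with smoothness $\nu$ and inverse length scale $\kappa$ is
\begin{equation}
\label{eq:matern}
K(x,y)=\int_0^\infty G_b(x,y)\,w(b)\,db,\qquad w(b)=b^{-1-\nu}e^{-\kappa^2/(2b)}.
\end{equation}
It is the covariance function of $f$ from now on. For $\nu=1/2$, it is proportional to the Laplace kernel $e^{-\kappa|x-y|}$. Balls $B(x,R)$ are closed, and a set is $h$-separated if its distinct points are at distance at least $h$.

\begin{defn}
\label{defn:design}
Let $A\ge1$ and $D>0$. A finite set $X\subset\mathbb{R}^p$ of diameter at most $1$ is an $(A,D)$-design if, for all $0<h\le R$, every $h$-separated subset of $X$ contained in a ball of radius $R$ has at most $A(R/h)^D$ points.
\end{defn}

This is the usual doubling, or Assouad, notion of intrinsic dimension. Subsets of a $D$-dimensional affine subspace satisfy the packing condition with $A=3^D$. Their bi-Lipschitz images satisfy it with a larger $A$. The condition only limits how many separated points a ball can hold, so holes, outliers, and clusters of very different sizes and widths are all allowed. An $(A,D)$-design is also an $(A,D')$-design for $D'>D$.

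{\it Example 1:} Take $n$ equally spaced points $i{\bf e}_1/(2n)$, $1\le i\le n$, and move each by at most $1/(8n)$ in any direction of $\mathbb{R}^p$. Each distance is multiplied by a factor in $[1/2,3/2]$. An $h$-separated subset in a ball of radius $R$ therefore has at most $6R/h+1$ points, and the result is a $(7,1)$-design. Its affine hull can nevertheless have dimension $n-1$.

The letters $c$ and $C$ denote positive constants that depend only on $(\nu,\kappa,A,D)$ and may change from line to line. They never depend on $n$, $m$, $p$, or the design.

\subsection{Screening}
\label{subsec:screening}

Consider one prediction. Let $Y$ be an $\ell$-separated subset of an $(A,D)$-design. Let $x,z\in Y$ satisfy $|x-z|=\ell$, and put $S=Y\setminus\{x\}$ and $V=V(x|S)$. We identify kernels with their matrices on $Y$. The error of the best predictor of $f(x)$ from $f_S$ is $\sum_{y\in Y}\mu_yf(y)$, where
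\begin{equation}
\label{eq:normal}
\mu_x=1,\qquad (K\mu)_y=0\ \ (y\in S),\qquad \mu^\top K\mu=V.
\end{equation}
Put $E(b)=\mu^\top G_b\mu\ge0$. Then $V=\int_0^\infty wE$ splits the error variance over scales. For $a>0$, define
$$
L(a)=\int_0^aw(b)E(b)\,db,\qquad H(a)=\int_a^\infty{a\over b}\,w(b)E(b)\,db,\qquad K^a=\int_a^\infty G_b\,w(b)\,db.
$$
The next lemma measures the cost of damping $\mu$ beyond distance $a^{-1/2}$. The number $W$ in it is the variance of the damped prediction error.

\begin{lem}
\label{lem:cutoff}
For every $a\in[1,\ell^{-2}]$, there is a number $W$ with the following properties. First,
\begin{equation}
\label{eq:W}
(1-2a\ell^2)V\le W\le V-L(a)+CH(a)+Ca^{\nu/2}H(a)^{1/2}\,|(K^a\mu)_z|.
\end{equation}
Second, if $\Gamma\ge1$ and $S\cap B(x,2\Gamma a^{-1/2})\subset T\subset S$, then
\begin{equation}
\label{eq:truncate}
\log{V(x|T)\over V}\le\Big({W\over V}-1\Big)_++2a\ell^2+C\Big({\Gamma\over\ell\sqrt a}\Big)^{D+1}e^{-\Gamma^2/2}.
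\end{equation}
\end{lem}

The negative term $-L(a)$ in~\eqref{eq:W} forces the error variance to concentrate at scales near $\ell$. This gives a screening effect that is uniform in the ambient dimension.

\begin{thm}
\label{thm:screening}
There is $\alpha\in(0,1/2]$, depending only on $\nu$ and $\kappa$, such that if $R\ge\ell$ and $S\cap B(x,R)\subset T\subset S$, then
$$\log{V(x|T)\over V(x|S)}\le C\Big({\ell\over R}\Big)^\alpha.$$
\end{thm}

Theorem~\ref{thm:screening} requires that no two observed points be closer to each other than $x$ is to its nearest neighbor. For a general ordering of a clustered design, this is false. The max-min ordering makes it true at every step.

\subsection{The Max-Min Method}

Algorithm~\ref{alg:maxmin} is the method of~\cite{guinness2018}, without modification. Let $\ell_t={\rm dist}(x_t,X_{t-1})$ and $\ell_1=\infty$. The selection rule implies three facts: $\ell_t$ is nonincreasing, $X_t$ is $\ell_t$-separated, and every point of $X$ is within $\ell_t$ of $X_{t-1}$.

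\begin{algorithm}
\caption{\label{alg:maxmin}Max-min ordering with nearest neighbors}
\begin{algorithmic}[1]
\Statex{{\bf Input}: A set $X$ of $n$ points and an integer $m$}
\Statex{{\bf Output}: An ordering $x_1,\dots,x_n$ and conditioning sets $T_1,\dots,T_n$}
\State{Take any $x_1\in X$ and set $T_1=\emptyset$.}
\For{$t=2,\dots,n$}
\State{Let $x_t$ be a point of $X$ with the largest distance to $X_{t-1}$.}
\State{Let $T_t$ consist of the $\min(m,t-1)$ points of $X_{t-1}$ nearest to $x_t$.}
\EndFor
\Statex{Ties may be broken arbitrarily.}
\end{algorithmic}
\end{algorithm}

Successive prediction errors are orthogonal. By Bessel's inequality, the sum of their values of $E(b)/V$ is therefore at most a trace. The following lemma bounds this trace.

\begin{lem}
\label{lem:trace}
Let $\beta=2(1-\nu)/D<1$. Let $Y$ be a nonempty subset of an $(A,D)$-design contained in a ball of radius $3\rho$, where $\rho\le1$. For every $b\ge\rho^{-2}$, the matrices of $K$ and $G_b$ on $Y$ satisfy
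$$\tr(K^{-1}G_b)\le Cb\rho^{2-2\nu}|Y|^{1-\beta}.$$
\end{lem}

\begin{thm}
\label{thm:upper}
Let $0<\nu<1$ and $\beta=2(1-\nu)/D<1$. For every $p$, every $(A,D)$-design of $n$ points in $\mathbb{R}^p$, and every $m\ge2$, the output of Algorithm~\ref{alg:maxmin} satisfies
$$\KL(P\|\widehat P)\le C\,n\,m^{-\beta}\log^3m.$$
\end{thm}

The condition $\beta<1$ is automatic for $D\ge2$. By Theorem~\ref{thm:upper}, an error of $\epsilon$ per input is reached with $m$ of order $\epsilon^{-D/(2-2\nu)}$, up to a power of $\log(1/\epsilon)$. This number of neighbors grows with neither $n$ nor $p$. Once the neighbors and their kernel values are available, $\widehat P$ is computed in time $O(nm^3)$.

\subsection{Optimality}

Algorithm~\ref{alg:maxmin} uses only distances. One might expect to gain by using the kernel to optimize the ordering and the conditioning sets. In the worst case, the gain is at most logarithmic.

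\begin{thm}
\label{thm:lower}
Let $0<\nu<1$, $\beta=2(1-\nu)/D\le1/2$, and $A\ge2\cdot3^D$. For all $m\ge C$ and $n\ge2m\log^8m$, there is an $(A,D)$-design of $n$ points on which every Vecchia approximation of size $m$ satisfies
$$\KL(P\|\widehat P)\ge c\,n\,m^{-\beta}\log^{-4}m.$$
\end{thm}

\begin{cor}
\label{cor:minimax}
Under the assumptions of Theorem~\ref{thm:lower},
$$\sup_X\min_{\widehat P}{1\over n}\KL(P\|\widehat P)=m^{-2(1-\nu)/D+o(1)}\qquad(m\to\infty),$$
uniformly in $n\ge2m\log^8m$. The supremum is over $(A,D)$-designs of $n$ points in any ambient dimension, and the minimum is over Vecchia approximations of size $m$. Algorithm~\ref{alg:maxmin} attains this rate.
\end{cor}

For the Laplace kernel, the rate is $m^{-1/D}$ for every $D\ge2$. Among the laws that factor over a given directed acyclic graph, the KL error is minimized by the true conditional distributions. Theorem~\ref{thm:lower} therefore applies to all Bayesian networks on $f_X$ of in-degree at most $m$, Gaussian or not. It also shows that polylogarithmic conditioning sets cannot keep the total error bounded on designs of low intrinsic dimension.

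\section{Extension}
\label{sec:extension}

The exponent $\beta$ tends to zero as $\nu$ increases to $1$. From that point on, the intrinsic dimension gives no control at all.

\begin{thm}
\label{thm:smooth}
Let $\nu\ge1$ and $1\le m\le n-2$. For every $\Lambda>0$, there is a $(7,1)$-design of $n$ points in $\mathbb{R}^m$ on which every Vecchia approximation of size $m$ has $\KL(P\|\widehat P)\ge\Lambda$.
\end{thm}

At small scales, a process with $\nu\ge1$ is close to a random affine function. Its conditional independence structure then depends on the affine hull of the inputs, which can be large by Example 1. Theorems~\ref{thm:upper} and~\ref{thm:smooth} together show that, for $A\ge7$ and $D\ge1$, the error per input can be made uniformly small over $(A,D)$-designs by a bounded $m$ if and only if $\nu<1$.

We next consider the ordering. A random ordering is a common substitute for the max-min ordering. It does not inherit the guarantee, even on the line.

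\begin{thm}
\label{thm:random}
Let $K(x,y)=e^{-|x-y|}$ and $X=\{3^{-j}:1\le j\le n\}\subset\mathbb{R}$. If $X$ is ordered uniformly at random and each point is conditioned on its $m\ge1$ nearest predecessors, then ${\rm E}\,\KL(P\|\widehat P)\ge(n-2m-2)/60$.
\end{thm}

Finally, $f$ is often observed indirectly, through noisy responses or class labels. The nearest-neighbor Gaussian process of~\cite{datta2016} uses $\widehat P$ as the prior of the latent values and keeps the exact likelihood. The upper bound carries over to this use.

\begin{cor}
\label{cor:latent}
Let data ${\cal O}$ be generated from $f_X$ by any likelihood. Under the assumptions of Theorem~\ref{thm:upper}, the marginal laws and the posteriors under the priors $P$ and $\widehat P$ satisfy
$$\KL(P_{\cal O}\|\widehat P_{\cal O})+{\rm E}_{{\cal O}\sim P_{\cal O}}\KL(P_{f|{\cal O}}\|\widehat P_{f|{\cal O}})\le C\,n\,m^{-\beta}\log^3m.$$
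\end{cor}

\section{Discussion}
\label{sec:discussion}

The accuracy of the Vecchia approximation of a Mat\'ern process is controlled by the intrinsic dimension exactly when $\nu<1$. In that range, the max-min method is minimax optimal up to logarithmic factors for $D\ge4(1-\nu)$. The ordering enters the proof twice. It keeps the observed points separated, which allows truncation. It also ensures that each point is charged at only $O(\log m)$ scales, which removes any dependence on the minimum spacing.

The results have limits. The two bounds differ by a factor of order $\log^7m$, and we have not proved a matching lower bound for $D<4(1-\nu)$. The constants depend on the ratio of the diameter to the length scale. The negative results are worst-case statements whose ambient dimension grows with $m$, so they leave room for faster rates on special designs, such as samples from a fixed smooth manifold. They concern the approximation of the noiseless values $f_X$, and they do not preclude accurate regression with smooth kernels at a fixed noise level.

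\appendix
\section{Proofs}

We first record some elementary facts for $0<\nu<1$. By~\eqref{eq:matern},
\begin{equation}
\label{eq:w}
w(b)\le b^{-1-\nu}\ \ (b>0),\qquad w(b)\ge cb^{-1-\nu}\ \ {\rm and}\ \ |w'(b)|\le Cb^{-2-\nu}\ \ (b\ge1).
\end{equation}
Since $2-2G_b(y,y')\le\min(2,b|y-y'|^2)$,
\begin{equation}
\label{eq:increment}
{\rm Var}\{f(y)-f(y')\}\le C|y-y'|^{2\nu}.
\end{equation}
Let $Y$ be an $\ell$-separated subset of an $(A,D)$-design, with $\ell\le1$. If $b\ge C_0\ell^{-2}$, each off-diagonal row sum of $G_b$ on $Y$ is at most $\sum_{i\ge0}A2^{(i+1)D}e^{-C_04^i/2}$. This is at most $1/2$ for a large constant $C_0\ge1$, and then $G_b\succeq I/2$. Integrating over these $b$ gives $K\succeq c\ell^{2\nu}I$ on $Y$. Together with~\eqref{eq:increment}, this shows that in the setting of Section~\ref{subsec:screening},
\begin{equation}
\label{eq:nugget}
c\ell^{2\nu}\le V\le V(x|\{z\})\le C\ell^{2\nu},\qquad \|\mu\|_2\le C.
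\end{equation}
We write $\delta_y$ for the coordinate vector of $y$.

\medskip
{\bf Proof of Lemma~\ref{lem:cutoff}.} Translate so that $z=0$, and write $L=L(a)$ and $H=H(a)$. Fix a Lipschitz probability density $\chi$ on $\mathbb{R}$ supported in $[1,2]$, and put $\chi_a(u)=\chi(u/a)/a$. Define
$$
\phi(y)=\int e^{-u|y|^2/2}\chi_a(u)\,du,\qquad \mu'=\sum_{y\in Y}\mu_y\phi(y)(\delta_y-\delta_z),\qquad W=\mu'^\top K\mu'.
$$
The coefficient of $\mu'$ at $x$ is $\phi(x)\ge e^{-a\ell^2}$. The optimality of $\mu$ gives $W\ge\phi(x)^2V$, which implies the first inequality in~\eqref{eq:W}.

For the second inequality, let $e(b)=(G_b\mu)_z$ and $\bar e(b)=\int e(b+u)\chi_a(u)\,du$. By the Cauchy--Schwarz inequality, $e(b)^2\le E(b)$. We have $\mu'=\phi\mu-\lambda\delta_z$ with $\lambda=\bar e(0)$, and $(G_b\phi\mu)_z=\bar e(b)$. Define the tensors $M_j(b)=\sum_y\mu_ye^{-b|y|^2/2}y^{\otimes j}$. Expanding $e^{b\langle y,y'\rangle}$ gives
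$$
E(b)=\sum_{j\ge0}{b^j\over j!}|M_j(b)|^2,\qquad
(\phi\mu)^\top G_b(\phi\mu)=\sum_{j\ge0}{b^j\over j!}\Big|\int M_j(b+u)\chi_a(u)\,du\Big|^2.
$$
The term $j=0$ of the second sum is $\bar e(b)^2$. For $j\ge1$, we have $b^j\le\{b/(b+u)\}(b+u)^j$. Jensen's inequality thus gives the two bounds
\begin{align}
\mu'^\top G_b\mu'&\le\{\bar e(b)-\bar e(0)\}^2+{b\over a}\int E(b+u)\chi_a(u)\,du,\label{eq:low}\\
\mu'^\top G_b\mu'&\le\int E(b+u)\chi_a(u)\,du-2\lambda\bar e(b)+\lambda^2.\label{eq:high}
\end{align}

Put $J=a^{-1}\int_a^{3a}E$. By~\eqref{eq:w}, $J\le Ca^\nu H$. Since $\chi_a\le C/a$, we have $\lambda^2\le CJ$. For $b\le a$, the Lipschitz property of $\chi$ gives
$$|\bar e(b)-\bar e(0)|\le Cba^{-2}\int_a^{3a}|e|\le C(b/a)J^{1/2}.$$
Hence the right side of~\eqref{eq:low} is at most $C(b/a)J$. Because $\nu<1$,
\begin{equation}
\label{eq:lowtotal}
\int_0^a\mu'^\top G_b\mu'\,w(b)\,db\le Ca^{-\nu}J\le CH.
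\end{equation}

For $b\ge a$, we use~\eqref{eq:high}. Let $\tilde w(b)=\int w(b-u){\bf 1}\{b-u\ge a\}\chi_a(u)\,du$. Then
$$\int_a^\infty\mu'^\top G_b\mu'\,w(b)\,db\le\int_a^\infty\tilde wE-2\lambda\int_a^\infty\tilde we+C\lambda^2a^{-\nu}.$$
We have $|\tilde w(b)-w(b)|\le C(a/b)w(b)$ for all $b\ge a$. For $b\ge4a$, this follows from the derivative bound in~\eqref{eq:w}. For $a\le b\le4a$, both functions are at most $a^{-1-\nu}\le Cw(b)$. It follows that $\int_a^\infty\tilde wE\le V-L+CH$. Since $\int_a^\infty we=(K^a\mu)_z$, it also follows that
$$\Big|\int_a^\infty\tilde we\Big|\le|(K^a\mu)_z|+C\int_a^\infty{a\over b}\,wE^{1/2}\le|(K^a\mu)_z|+Ca^{-\nu/2}H^{1/2}.$$
These estimates, the bound $\lambda^2\le Ca^\nu H$, and~\eqref{eq:lowtotal} prove~\eqref{eq:W}. The constants so far depend only on $\nu$ and $\kappa$.

To prove~\eqref{eq:truncate}, put $R=\Gamma a^{-1/2}\ge\ell$ and delete from the sum defining $\mu'$ the terms with $|y|>R$. The remaining vector is supported on $T\cup\{x\}$ and has coefficient $\phi(x)$ at $x$. We have $\phi(y)\le e^{-a|y|^2/2}$. By~\eqref{eq:increment} and~\eqref{eq:nugget}, the standard deviation of the deleted part, divided by $V^{1/2}$, is at most
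$$
\tau=C\sum_{y\in Y:|y|>R}\Big({|y|\over\ell}\Big)^\nu e^{-a|y|^2/2}\le C\sum_{i\ge0}\Big({2^iR\over\ell}\Big)^{D+1}e^{-4^i\Gamma^2/2}\le C\Big({R\over\ell}\Big)^{D+1}e^{-\Gamma^2/2}.
$$
Thus $V(x|T)/V\le e^{2a\ell^2}\{(W/V)^{1/2}+\tau\}^2$. Taking logarithms gives~\eqref{eq:truncate}. \qed

\medskip
{\bf Proof of Theorem~\ref{thm:screening}.} Let $\bar H(a)=\int_a^\infty(a/b)^{\nu/2}wE\ge H(a)$. By the Cauchy--Schwarz inequality,
$$|(K^a\mu)_z|\le\int_a^\infty wE^{1/2}\le\Big\{\int_a^\infty(b/a)^{\nu/2}w\Big\}^{1/2}\bar H(a)^{1/2}\le Ca^{-\nu/2}\bar H(a)^{1/2}.$$
By~\eqref{eq:W}, there is $C_1=C_1(\nu,\kappa)$ such that, for $1\le a\le\ell^{-2}$,
\begin{equation}
\label{eq:hole}
(1-2a\ell^2)V\le W\le V-L(a)+C_1\bar H(a).
\end{equation}
Define $F(a)=\{L(a)+\bar H(a)\}/V$. Then $F\le1$ and $aF'(a)=\nu\bar H(a)/(2V)$. By~\eqref{eq:hole}, $F(a)\le(1+C_1)\bar H(a)/V+2a\ell^2$. With $\alpha=\nu/\{2(1+C_1)\}\le1/2$, this reads
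$$\{a^{-\alpha}F(a)\}'\ge-2\alpha a^{-\alpha}\ell^2.$$
Integrating from $a$ to $\ell^{-2}$ gives $F(a)\le3(a\ell^2)^\alpha$. By~\eqref{eq:hole} again, $W/V-1\le3C_1(a\ell^2)^\alpha$.

If $R\ge1$, then $T=S$ and there is nothing to prove. If $R\le4\ell$, the claim follows from~\eqref{eq:nugget}, because $z\in T$. Otherwise, apply~\eqref{eq:truncate} with $a=1/(R\ell)$ and $\Gamma=(R/\ell)^{1/2}/2$. Its right side is at most
$$3C_1(\ell/R)^\alpha+2\ell/R+C(R/\ell)^{D+1}e^{-R/(8\ell)}\le C(\ell/R)^\alpha.$$
\qed

\medskip
{\bf Proof of Lemma~\ref{lem:trace}.} Translate so that $0\in Y$. Choose $\Phi:Y\to\mathbb{R}^{|Y|}$ with $\langle\Phi(y),\Phi(y')\rangle=G_b(y,y')$, and let $\Phi_i$ be its coordinate functions. Then $\tr(K^{-1}G_b)=\sum_i\Phi_i^\top K^{-1}\Phi_i$. Let $g(y)=e^{-|y|^2/2}$ and $u=\Phi/g$. Since $|y|\le1$ on $Y$ and $b\ge1$,
\begin{equation}
\label{eq:u}
|u(y)|\le C,\qquad|u(y)-u(y')|^2\le Cb|y-y'|^2.
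\end{equation}
Let $q$ be the smallest integer greater than $4D+8$, and let $s=\nu+q/2$. Let $\Pi$ be a $q\times p$ matrix with independent standard normal entries. It is almost surely injective on $Y$.

{\it Step 1: Reduction to $\mathbb{R}^q$.} Suppose that, for almost every $\Pi$, we have a smooth compactly supported $U:\mathbb{R}^q\to\mathbb{R}^{|Y|}$ with $U(\Pi y)=u(y)$ for $y\in Y$. Write $\|U\|_s^2=\int(1+|\xi|^2)^s|\widehat U(\xi)|^2d\xi$. We claim that
\begin{equation}
\label{eq:transfer}
\tr(K^{-1}G_b)\le C\,{\rm E}\|U\|_s^2.
\end{equation}
Let $v\in\mathbb{R}^Y$. Then $v^\top\Phi_i={\rm E}\sum_yv_yg(y)U_i(\Pi y)$. Fourier inversion and the Cauchy--Schwarz inequality give
$$
(v^\top\Phi_i)^2\le C\,{\rm E}\|U_i\|_s^2\int(1+|\xi|^2)^{-s}\,{\rm E}\Big|\sum_yv_yg(y)e^{{\rm i}\langle\xi,\Pi y\rangle}\Big|^2d\xi.
$$
The inner expectation equals $(gv)^\top G_{|\xi|^2}(gv)$. We have $gg^\top\preceq G_1$, so by the Schur product theorem it is at most $v^\top G_{1+|\xi|^2}v$. With $r=1+|\xi|^2$, the integral is at most
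$$C\int_1^\infty r^{-s}(r-1)^{q/2-1}v^\top G_rv\,dr\le C\int_1^\infty r^{-1-\nu}v^\top G_rv\,dr\le Cv^\top Kv.$$
As $v$ is arbitrary, $\Phi_i^\top K^{-1}\Phi_i\le C\,{\rm E}\|U_i\|_s^2$. Summing over $i$ proves~\eqref{eq:transfer}.

{\it Step 2: Construction of $U$.} Fix a smooth $\psi\ge0$, supported in $[-1,1]^q$, whose integer translates sum to $1$. Let $h_j=2^{-j}\rho$ for $j\ge0$. The cubes of level $j$ are $Q=h_j(k+[-1,1]^q)$, $k\in\mathbb{Z}^q$, and we put $\psi_Q(\zeta)=\psi(\zeta/h_j-k)$. Call $Q$ occupied if it meets $\Pi Y$. In that case, let $y_Q$ be the first point of $Y$, in a fixed order, with $\Pi y_Q\in Q$. Define
$$
U^{(0)}=\sum_Q\psi_Q\,u(y_Q),\qquad U^{(j)}=\sum_{(Q,Q')}\psi_Q\psi_{Q'}\{u(y_Q)-u(y_{Q'})\}\quad(j\ge1).
$$
The first sum runs over the occupied cubes of level $0$. The second runs over the intersecting pairs of occupied cubes of levels $j$ and $j-1$.

On $\Pi Y$, the functions $\psi_Q$ of the occupied cubes of any one level sum to $1$. Hence $U^{(0)}+\dots+U^{(j)}$ agrees on $\Pi Y$ with $\sum_Q\psi_Qu(y_Q)$, summed over the occupied cubes of level $j$. For all large $j$, this takes the value $u(y)$ at $\Pi y$, and $U^{(j)}=0$. Thus $U=\sum_jU^{(j)}$ is admissible in Step 1.

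The terms of $U^{(j)}$ have boundedly overlapping supports of volume at most $Ch_j^q$, and $h_j\le1$. For integers $0\le k\le\lceil s\rceil$, the squared Sobolev norm $\|U^{(j)}\|_k^2$ is therefore at most $Ch_j^{q-2k}$ times the sum of the squared coefficients. H\"older's inequality extends this to $k=s$, where $q-2s=-2\nu$. We obtain
\begin{equation}
\label{eq:atoms}
\|U^{(0)}\|_s^2\le C\rho^{-2\nu}\sum_Q|u(y_Q)|^2,\qquad\|U^{(j)}\|_s^2\le Ch_j^{-2\nu}\sum_{(Q,Q')}|u(y_Q)-u(y_{Q'})|^2.
\end{equation}

{\it Step 3: Expectation.} Fix $j$ and put $h=h_j$. Take a maximal $h$-separated subset $Z$ of $Y$. Then $|Z|\le CN_j$, where $N_j=\min(|Y|,2^{jD})$. Partition $Y$ into cells $Y_z\subset B(z,h)$, $z\in Z$, and put $\Xi_z=1+\max_{y\in Y_z}|\Pi(y-z)|/h$. For $\epsilon\le1$, a cell is covered by $A\epsilon^{-D}$ balls of radius $\epsilon h$. Dudley's entropy bound in its tail form~\cite[Theorem 8.1.6]{vershynin2018}, applied to each of the $q$ coordinates, gives ${\rm Pr}(\Xi_z>r)\le Ce^{-cr^2}$.

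At most $C\Xi_z^q$ cubes $Q$ of level $j$ have $y_Q\in Y_z$. For $j=0$, this gives ${\rm E}\|U^{(0)}\|_s^2\le C\rho^{-2\nu}\le Cb\rho^{2-2\nu}$.

For $j\ge1$, let $n_{zz'}$ count the pairs $(Q,Q')$ in~\eqref{eq:atoms} with $y_Q\in Y_z$ and $y_{Q'}\in Y_{z'}$. Then $n_{zz'}\le C\Xi_z^q$. Moreover, $n_{zz'}>0$ requires $|\Pi(z-z')|\le Ch(\Xi_z+\Xi_{z'})$. For $z\ne z'$, put $\sigma=|z-z'|/h\ge1$, so that $\Pi(z-z')=\sigma h\omega$ with $\omega$ standard normal in $\mathbb{R}^q$. Then
$$
{\rm Pr}(n_{zz'}>0)\le{\rm Pr}(|\omega|\le\sigma^{-1/2})+{\rm Pr}\{C(\Xi_z+\Xi_{z'})\ge\sigma^{1/2}\}\le C\sigma^{-q/2}.
$$
By the Cauchy--Schwarz inequality, ${\rm E}\,n_{zz'}\le C\sigma^{-q/4}$. Also ${\rm E}\,n_{zz}\le C$. By~\eqref{eq:u}, each pair contributes at most $Cb(|z-z'|+2h)^2$ to the sum in~\eqref{eq:atoms}. For fixed $z$, at most $A2^{(i+1)D}$ points $z'$ have $2^i\le\sigma<2^{i+1}$. Since $q/4>D+2$, the sum over $z'$ converges. Hence, for all $j\ge0$,
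$${\rm E}\|U^{(j)}\|_s^2\le Cbh_j^{2-2\nu}N_j.$$
By Minkowski's inequality,
$$
({\rm E}\|U\|_s^2)^{1/2}\le Cb^{1/2}\rho^{1-\nu}\sum_{j\ge0}2^{-j(1-\nu)}\min(|Y|,2^{jD})^{1/2}\le Cb^{1/2}\rho^{1-\nu}|Y|^{(1-\beta)/2}.
$$
For the last step, note that $D/2>1-\nu$. The terms thus increase geometrically until $2^{jD}$ reaches $|Y|$ and decrease geometrically afterwards. Now apply~\eqref{eq:transfer}. \qed

\medskip
{\bf Proof of Theorem~\ref{thm:upper}.} By~\eqref{eq:nugget} with $Y=X_t$, every term of~\eqref{eq:KL} is at most $C$. We may therefore assume that $m$ exceeds a large constant. The terms with $t\le m+1$ vanish. Let $t\ge m+2$, and let $z_t$ be a nearest predecessor of $x_t$.

{\it Step 1: Telescoping over scales.} Let $\rho$ range over $1,1/2,1/4,\dots$. The set $Z_\rho=\{x_u:\ell_u>\rho\}$ is $\rho$-separated, and every point of $X$ is within $\rho$ of it. Choose $o_t(\rho)\in Z_\rho$ within $\rho$ of $x_t$, and put $B_t(\rho)=B(o_t(\rho),3\rho)$. Then
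\begin{equation}
\label{eq:nested}
B(x_t,\rho)\subset B_t(\rho/2)\subset B(x_t,2\rho)\subset B_t(\rho).
\end{equation}
Define
$$\Delta_t(\rho)=\log{V(x_t|X_{t-1}\cap B_t(\rho/2))\over V(x_t|X_{t-1}\cap B_t(\rho))}\ge0.$$
Let $\rho_t$ be the smallest scale with $|X_{t-1}\cap B(x_t,4\rho_t)|>m$. The ball $B(x_t,2\rho_t)$ contains at most $m$ predecessors, so they all belong to $T_t$. Also $B_t(1)\supset X$. Therefore
\begin{equation}
\label{eq:telescope}
2\,\KL(P\|\widehat P)\le\sum_t\sum_{\rho\ge\rho_t}\Delta_t(\rho).
\end{equation}
Since $X_{t-1}$ is $\ell_t$-separated, $m<A(4\rho_t/\ell_t)^D$. That is,
\begin{equation}
\label{eq:radius}
\rho_t\ge cm^{1/D}\ell_t.
\end{equation}

By~\eqref{eq:nested} and Theorem~\ref{thm:screening}, applied to $X_t\cap B_t(\rho)$, we have $\Delta_t(\rho)\le C(\ell_t/\rho)^\alpha$. The pairs $(t,\rho)$ with $\rho>m^{1/\alpha}\ell_t$ thus contribute at most $Cn/m$ to~\eqref{eq:telescope}. We group the other pairs into blocks
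$${\cal B}(\rho,o)=\{t:\ o_t(\rho)=o,\ \rho_t\le\rho\le m^{1/\alpha}\ell_t\},\qquad o\in Z_\rho.$$

{\it Step 2: One block.} Let ${\cal B}={\cal B}(\rho,o)$ be nonempty, with largest element $t^*$. Put $Y=X_{t^*}\cap B(o,3\rho)$. All matrices in this step are indexed by $Y$. For $t\in{\cal B}$, apply Section~\ref{subsec:screening} to $x=x_t$, $z=z_t$, and $S_t=X_{t-1}\cap Y$. Denote the resulting quantities by $\mu_t$, $V_t$, $L_t$, $H_t$, and $W_t$, with $\mu_t$ extended by zero to $Y$. We take
$$\Gamma^2=2\{1+(D+1)/\alpha\}\log m,\qquad a=4\Gamma^2/\rho^2.$$
By~\eqref{eq:radius}, $1\le a\le\ell_t^{-2}$ for large $m$. Since $2\Gamma a^{-1/2}=\rho\le m^{1/\alpha}\ell_t$, inequality~\eqref{eq:truncate} gives
\begin{equation}
\label{eq:single}
\Delta_t(\rho)\le(W_t/V_t-1)_++8\Gamma^2\ell_t^2/\rho^2+C/m.
\end{equation}

Let $z_0$ be the earliest point of $Y$. It belongs to every $S_t$, so $(K\mu_t)_{z_0}=(K\mu_t)_{z_t}=0$. Hence
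$$(K^a\mu_t)_{z_t}=(K^a\mu_t)_{z_0}-\mu_t^\top(K-K^a)(\delta_{z_t}-\delta_{z_0}).$$
By the Cauchy--Schwarz inequality for $K-K^a$, the last term has absolute value at most
$$L_t^{1/2}\Big\{\int_0^ab|z_t-z_0|^2w(b)\,db\Big\}^{1/2}\le C\Gamma a^{-\nu/2}L_t^{1/2}.$$
Insert this in~\eqref{eq:W}. The resulting term $C\Gamma(H_tL_t)^{1/2}$ is at most $L_t+C\Gamma^2H_t$, so
\begin{equation}
\label{eq:excess}
W_t-V_t\le C\Gamma^2H_t+Ca^\nu(K^a\mu_t)_{z_0}^2.
\end{equation}

By~\eqref{eq:normal}, the vectors $\mu_t/V_t^{1/2}$, $t\in{\cal B}$, are orthonormal for the inner product defined by $K$. Thus $\sum_{t\in{\cal B}}\mu_t\mu_t^\top/V_t\preceq K^{-1}$. By Lemma~\ref{lem:trace},
$$
\sum_{t\in{\cal B}}{H_t\over V_t}\le\int_a^\infty{a\over b}\,\tr(K^{-1}G_b)\,w(b)\,db\le C(a\rho^2)^{1-\nu}|Y|^{1-\beta}\le C\Gamma^2|Y|^{1-\beta}.
$$
Since $0\preceq K^a\preceq K$, we have $K^aK^{-1}K^a\preceq K^a$. Therefore
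$$\sum_{t\in{\cal B}}(K^a\mu_t)_{z_0}^2/V_t\le K^a(z_0,z_0)\le Ca^{-\nu}.$$
With~\eqref{eq:excess}, these two bounds give
\begin{equation}
\label{eq:block}
\sum_{t\in{\cal B}}(W_t/V_t-1)_+\le C|Y|^{1-\beta}\log^2m.
\end{equation}

{\it Step 3: Summing the blocks.} Let $Y^+$ be the set $X_{t^*}\cap B(o,5\rho)$ with its earliest point removed. The ball $B(o,5\rho)$ contains $B(x_{t^*},4\rho_{t^*})$, so $|Y^+|\ge m$. Also $|Y|\le|Y^+|+1$. Hence $|Y|^{1-\beta}\le2m^{-\beta}|Y^+|$.

If $x_u\in Y^+$, then $x_u$ has a predecessor in $B(o,5\rho)$, so $\ell_u\le10\rho$. By the max-min rule, $\ell_u\ge\ell_{t^*}\ge m^{-1/\alpha}\rho$. A given point $x_u$ can thus belong to $Y^+$ for at most $C\log m$ scales $\rho$. At each scale, there are at most $A5^D$ possible centers $o$. It follows that the sizes $|Y^+|$ sum to at most $Cn\log m$ over all blocks. The bounds~\eqref{eq:block} therefore sum to at most $Cnm^{-\beta}\log^3m$.

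Finally, each $t$ lies in at most $C\log m$ blocks. By~\eqref{eq:radius}, the last two terms of~\eqref{eq:single} sum to at most $Cn(m^{-2/D}+m^{-1})\log m$. Since $\beta<\min(1,2/D)$, the theorem follows from~\eqref{eq:telescope}. \qed

\medskip
{\bf Proof of Theorem~\ref{thm:lower}.} Let $M=\lceil m^{1-\beta}\log^2m\rceil$. Let $N=2^{h_0}$ be the power of two in $[m\log^8m,2m\log^8m)$, and let $\epsilon=2(\log N/M)^{1/2}$.

{\it Step 1: The design.} Let $J=\lceil\log_2n\rceil\ge h_0$. Index the points by the first $n$ leaves of a complete binary tree of height $J$. Put $r_0=0$, $r_h=2^{(h-J)/D}/2$ for $1\le h\le J$, and $r_{J+1}=\infty$. Let $r(i,j)=r_h$ when the lowest common ancestor of leaves $i$ and $j$ has height $h$. Assign orthonormal vectors to the nodes of the tree, and let ${\bf e}_{h,i}$ be the vector of the ancestor of $i$ at height $h$. The points
$$\zeta_i=\sum_{h=0}^{J-1}\{(r_{h+1}^2-r_h^2)/2\}^{1/2}{\bf e}_{h,i}$$
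satisfy $|\zeta_i-\zeta_j|=r(i,j)$.

Call the leaves below a node of height $h_0$ a group. There are at most $2n/N$ groups. By Hoeffding's inequality and a union bound, there are $N$ vectors in $\{\pm M^{-1/2}\}^M$ whose pairwise inner products are at most $\epsilon$ in absolute value. Give each group its own orthogonal copy of $\mathbb{R}^M$, and assign these unit vectors to its leaves. Denote the vector of leaf $i$ by $v_i$. With $\ell=r_1$ and $\eta=\ell/2$, the design consists of the points $y_i=(\zeta_i,\eta v_i)$. For $i\ne j$,
$$|y_i-y_j|^2=r(i,j)^2+2\eta^2-2\eta^2\langle v_i,v_j\rangle\in[r(i,j)^2,2r(i,j)^2].$$

The diameter is at most $1$. Consider a $\delta$-separated subset with at least two points in a ball of radius $R$. Let $h$ and $h'$ be the largest and smallest heights of the lowest common ancestors of its pairs. The subset has at most $2^{h-h'+1}=2(r_h/r_{h'})^D$ points. Since $r_h\le2R$ and $r_{h'}\ge\delta/\sqrt2$, this is at most $2\cdot3^D(R/\delta)^D$. We have thus built an $(A,D)$-design.

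{\it Step 2: A low-rank component.} Let $\Sigma=(\langle v_i,v_j\rangle)$, and let $I_h$ be the positive semidefinite matrix with entries ${\bf 1}\{r(i,j)\le r_h\}$. With $\circ$ denoting the entrywise product,
$$
G_b=e^{-b\eta^2}\sum_{h=0}^J\sum_{k\ge0}(e^{-br_h^2/2}-e^{-br_{h+1}^2/2}){(b\eta^2)^k\over k!}\,I_h\circ\Sigma^{\circ k}.
$$
Every term is positive semidefinite. Integrate the term $(h,k)=(0,0)$ against $w$ over $[\ell^{-2},2\ell^{-2}]$. This gives at least $c\ell^{2\nu}I$. Integrate the term $(h_0,1)$ over $[r_{h_0}^{-2},2r_{h_0}^{-2}]$. Since $I_{h_0}\circ\Sigma=\Sigma$, this gives at least $c\eta^2r_{h_0}^{2\nu-2}\Sigma$. Consequently,
\begin{equation}
\label{eq:split}
K=K'+\theta\Sigma,\qquad K'\succeq c\ell^{2\nu}I,\qquad\theta=c\ell^{2\nu}N^{-\beta}.
\end{equation}
The matrix $\Sigma$ has rank at most $2Mn/N$ and norm at most $N$. Hence
\begin{equation}
\label{eq:logdet}
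\log\det K-\log\det K'\le{2Mn\over N}\log(1+CN)\le C{n\over N}m^{1-\beta}\log^3m.
\end{equation}

{\it Step 3: Predictions from $m$ points cannot remove this component.} Let $\mu$ be the coefficient vector of the optimal prediction error at $y_i$ from any set $T$ of at most $m$ other points. We claim that $\mu^\top\Sigma\mu\ge1/4$.

Let $K_0$ have the same diagonal as $K$, and let its entry $(j,k)$, $j\ne k$, be the value of the kernel at squared distance $r(j,k)^2+2\eta^2$. A symmetric nonnegative matrix $U$ is strictly ultrametric if $U_{jk}\ge\min(U_{jl},U_{lk})$ for all $j,k,l$ and $U_{jj}>U_{jk}$ for $k\ne j$. The inverse of such a matrix has nonpositive off-diagonal entries and is strictly diagonally dominant~\cite{martinez1994}. Every principal submatrix of $K_0$ is strictly ultrametric. Let $\mu_0$ be the analogue of $\mu$ for $K_0$. It is row $i$ of the inverse of the submatrix on $T\cup\{y_i\}$, divided by its diagonal entry. Thus $\|\mu_0\|_1\le2$.

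Put $\Omega=K-K_0$. At distance $r$, the derivative of the kernel with respect to the squared distance has absolute value ${1\over2}\int be^{-br^2/2}w(b)\,db\le Cr^{2\nu-2}$. Hence $|\Omega_{jk}|\le C\epsilon\ell^{2\nu}2^{-\beta h}$ when $r(j,k)=r_h$. The $l$th closest other leaf to $j$ has $2^h>l$. As $\beta\le1/2$, every column of $\Omega$, restricted to $T$, has squared norm at most
$$C\epsilon^2\ell^{4\nu}\sum_{l=1}^ml^{-2\beta}\le C\epsilon^2\ell^{4\nu}m^{1-2\beta}\log m.$$
The vector $\mu-\mu_0$ is supported on $T$. By~\eqref{eq:normal}, it satisfies $K(\mu-\mu_0)=-\Omega\mu_0$ on $T$. Since $K\succeq c\ell^{2\nu}I$, we obtain
$$\|\mu\|_1\le2+m^{1/2}\|\mu-\mu_0\|_2\le2+C\epsilon m^{1-\beta}\log^{1/2}m.$$
By the choice of $M$, $\epsilon\|\mu\|_1\le2\epsilon+C\log^{-1/2}m\le1/2$ for large $m$. Therefore
$$(\mu^\top\Sigma\mu)^{1/2}=\Big|\sum_j\mu_jv_j\Big|\ge\Big\langle v_i,\sum_j\mu_jv_j\Big\rangle\ge1-\epsilon\|\mu\|_1\ge{1\over2}.$$
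This proves the claim. Let $V'$ denote conditional variances under $K'$. By~\eqref{eq:split},
\begin{equation}
\label{eq:gap}
V'(y_i|T)\le\mu^\top K'\mu\le V(y_i|T)-\theta/4.
\end{equation}

{\it Step 4: Conclusion.} Fix any Vecchia approximation of size $m$. There are $\lfloor n/2\rfloor$ points that come after their sibling leaf. By~\eqref{eq:increment}, they satisfy $V(x_t|X_{t-1})\le C\ell^{2\nu}$. If at least half of them have $V(x_t|T_t)>2V(x_t|X_{t-1})$, then~\eqref{eq:KL} is at least $cn$, and we are done. Otherwise, at least $cn$ points have $V(x_t|T_t)\le C\ell^{2\nu}$. By~\eqref{eq:gap},
$$\sum_t\log{V(x_t|T_t)\over V'(x_t|T_t)}\ge\sum_t{\theta\over4V(x_t|T_t)}\ge cnN^{-\beta}.$$
The product of the variances $V(x_t|X_{t-1})$ is $\det K$, and the product of the variances $V'(x_t|T_t)$ is at least $\det K'$. By~\eqref{eq:KL} and~\eqref{eq:logdet},
$$2\,\KL(P\|\widehat P)\ge{n\over N}\big(cN^{1-\beta}-Cm^{1-\beta}\log^3m\big).$$
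Since $N^{1-\beta}\ge m^{1-\beta}\log^4m$, the right side is at least $cnN^{-\beta}\ge cnm^{-\beta}\log^{-4}m$ for large $m$. \qed

\medskip
{\bf Proof of Corollary~\ref{cor:minimax}.} Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}. \qed

\medskip
{\bf Proof of Theorem~\ref{thm:smooth}.} Take a design $Y\subset\mathbb{R}^m$ as in Example 1, with generic displacements, so that any $m+1$ of its points are affinely independent. For $0<\epsilon\le1$, the set $\epsilon Y$ is also a $(7,1)$-design.

Let $\gamma(r)=\int(1-e^{-br^2/2})w(b)\,db$. As $r\to0$, we have $\gamma(r)\sim cr^2$ if $\nu>1$, and $\gamma(r)\sim r^2\log(1/r)$ if $\nu=1$. In both cases, $\gamma(\epsilon r)/\gamma(\epsilon)\to r^2$ as $\epsilon\to0$. Fix $z\in Y$ and put $\xi_y=\{f(\epsilon y)-f(\epsilon z)\}/\gamma(\epsilon)^{1/2}$. Then
$${\rm Cov}(\xi_y,\xi_{y'})\to2\langle y-z,y'-z\rangle,\qquad{\rm Cov}\{\xi_y,f(\epsilon z)\}\to0.$$

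Let $x\in Y$, let $T\subset Y\setminus\{x\}$ have $m$ points, and take $z\in T$. By affine independence, the limiting covariance matrix of $f(\epsilon z)$ and the $\xi_y$, $y\in(T\cup\{x\})\setminus\{z\}$, is nonsingular. Thus $V(\epsilon x|\epsilon T)/\gamma(\epsilon)$ has a positive limit. Smaller sets $T$ give larger variances.

On the other hand, $Y\setminus\{x\}$ has at least $m+1$ points, so $x$ is an affine combination of them. Predicting with the coefficients of this combination gives $V(\epsilon x|\epsilon(Y\setminus\{x\}))=o(\gamma(\epsilon))$. There are finitely many pairs $(x,T)$. Hence the term $t=n$ of~\eqref{eq:KL} tends to infinity, uniformly over all Vecchia approximations of size $m$. \qed

\medskip
{\bf Proof of Theorem~\ref{thm:random}.} Fix $2\le j\le n-2m-1$ and let $x=3^{-j}$. Consider the $k=n-j+1\ge2m+2$ points consisting of $3x$ and all points smaller than $x$. The number of them that precede $x$ is uniform on $\{0,\dots,k\}$. Given that this number is $i$, the point $3x$ precedes $x$ with probability $i/k$. With probability at least $1/4$, therefore, $3x$ and at least $m$ smaller points precede $x$.

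On this event, the $m$ nearest predecessors are all smaller than $x$. The nearest is at a distance $d\in[2x/3,x]$. The process is Markov, so the variance given these neighbors is $1-e^{-2d}$. Conditioning also on $f(3x)$ adds $1/(e^{4x}-1)$ to the reciprocal of the variance. Since $x\le1/9$, the ratio in~\eqref{eq:KL} is at least
$$1+{1-e^{-2d}\over e^{4x}-1}\ge1+{2de^{-2d}\over4xe^{4x}}\ge1+{e^{-2/3}\over3}\ge{7\over6}.$$
Each of the $n-2m-2$ values of $j$ thus contributes at least $\log(7/6)/8>1/60$ in expectation. \qed

\medskip
{\bf Proof of Corollary~\ref{cor:latent}.} The two joint laws of $(f_X,{\cal O})$ share the likelihood, so their divergence equals $\KL(P\|\widehat P)$. By the chain rule, it also equals the left side of the asserted inequality. Apply Theorem~\ref{thm:upper}. \qed

\end{document}
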